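\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RU}{\mathcal{R}^{\mathcal{U}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\Lloc}{L^1_{\mathrm{loc}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}

\begin{document}

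\title[Brown measures with prescribed Hermitian parts]{The Brown measure of operators with prescribed real and imaginary parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the Brown measures of the bounded operators $X = p + iq$ in tracial von Neumann algebras, where $p$ and $q$ are Hermitian, have given laws, and are in arbitrary relative position. The criterion is the existence of a plurisubharmonic function of two variables with explicit support and boundary conditions. We also characterize the limiting eigenvalue distributions of uniformly bounded matrices whose Hermitian parts have given limiting laws, and we prove the analogue of the Lax conjecture for the Fuglede--Kadison determinant. All three results rest on a converse to Brown's subharmonicity theorem over the unit disc. Its proof uses random matrices with prescribed eigenvalues for which the Brown measure passes to the limit.
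\end{abstract}

\maketitle

\section{Introduction}

Consider a von Neumann algebra $M$ with a faithful, normal, tracial state $\tau$, and write an element of $M$ as $X = p + iq$ with $p$ and $q$ Hermitian. The Brown measure $\mu_X$, defined in \cite{Brown}, plays the role of the eigenvalue distribution of $X$. Our subject is the following question: if only the laws of $p$ and $q$ are known, which measures can $\mu_X$ be?

For $p + q$ this is Horn's problem. It was solved for matrices in \cite{Klyachko} and \cite{KnutsonTao}, and for finite factors in \cite{BCDLT}. For $p + iq$, Wielandt \cite{Wielandt} showed in 1955 that the possible positions of a single eigenvalue form a region bounded by hyperbolas. Recent work has computed $\mu_X$ for several families in which $p$ and $q$ are free (see \cite{HallHo} and \cite{LNSZ}). Without freeness, there are positivity theorems for the real linear combinations of $p$ and $q$ (\cite{Heinavaara}, \cite{PRT}) and sharp norm inequalities for triangular operators (\cite{Long}). These are necessary conditions. The closest result to ours is due to Zhou \cite[Section 4]{Zhou}. When both laws have $2$ atoms, it describes $\mu_X$ for every relative position of $p$ and $q$, and shows that $\mu_X$ lives on the intersection of a hyperbola with a rectangle. That computation uses the model of two projections by $2 \times 2$ random matrices, which has no counterpart for more atoms.

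Here we will answer the question for all compactly supported laws. We place $X$ in the family $X + \zeta X^*$, $|\zeta| < 1$, which runs from $2p$ at $\zeta = 1$ through $X$ to $2iq$ at $\zeta = -1$. By a theorem of Brown, $\log \Delta(z - X - \zeta X^*)$ is plurisubharmonic in $(\zeta, z)$, where $\Delta$ is the Fuglede--Kadison determinant. We show that this, together with the evident support and boundary conditions, is the only constraint on $\mu_X$ (Theorem \ref{thm:horn}). Like the hive model for Horn's problem, the criterion asks for a scalar function satisfying linear inequalities and linear boundary conditions. It is not a finite list of inequalities, and it does not decide the problem for matrices of one fixed size.

We obtain three further results. The limiting eigenvalue distributions of uniformly bounded matrices are described by the same criterion with one equality relaxed to an inequality (Theorem \ref{thm:matrices}). The functions $\Delta(z - xp - yq)$ on $\C^3$ are characterized intrinsically (Theorem \ref{thm:lax}). Finally, every family of probability measures over the disc with uniformly bounded supports and a plurisubharmonic potential is the family of Brown measures of a holomorphic operator-valued function (Theorem \ref{thm:converse}). The second of these is the tracial analogue of the Lax conjecture on hyperbolic polynomials, proved in \cite{HeltonVinnikov} (see \cite{LPR}) and connected to Horn's problem in \cite{Speyer}. The third is the analogue for Brown measures of S{\l}odkowski's theorem on spectra \cite{Slodkowski}.

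The main obstacle is that the Brown measure is discontinuous. It is natural to approximate a plurisubharmonic function by characteristic polynomials of matrices and then take a limit, but the limit can have the wrong Brown measure. For the Jordan block $J_n$, the eigenvalues of $J_n + \zeta J_n^*$ lie on a segment, while for every $|\zeta| < 1$ the limit operator is normal and its spectrum is an ellipse around that segment. The usual remedy is to add noise, which moves the eigenvalues (\cite{Sniady}). We need the opposite remedy, one that keeps all eigenvalues and changes the limit operator.

Our tool is to choose the eigenvectors at random among those compatible with a given characteristic polynomial. This gives a model by $n \times n$ random matrices whose spectral idempotents obey an $L^2$ bound independent of $n$ (Proposition \ref{prop:model}). The bound implies that singular values of powers approach moduli of eigenvalues at a rate that is, on average over $\zeta$, independent of $n$ (Proposition \ref{prop:powers}).

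Section \ref{sec:prelim} collects the results that we quote, and Section \ref{sec:notation} introduces the families of measures and outlines the argument. Section \ref{sec:approx} approximates such a family by roots of polynomials. Section \ref{sec:model} constructs the random matrix model, and Section \ref{sec:powers} proves the estimate for its powers. Section \ref{sec:main} combines these into the main theorems and derives some corollaries.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\D$ is the open unit disc, $\T$ is the unit circle, and $dA$ is area measure. The potential of a compactly supported probability measure $\rho$ on $\C$ is $U_\rho(z) = \int \log|z - w| \, d\rho(w)$. All operators are bounded, and $(M,\tau)$ always denotes a von Neumann algebra with a faithful, normal, tracial state.

\subsection{Brown measure}

For $T \in (M,\tau)$, let $s_\alpha(T)$, $\alpha > 0$, be the generalized singular numbers. They form the decreasing rearrangement of $|T|$ and vanish for $\alpha \geq 1$. With $\norm{T}_2 = \tau(T^*T)^{1/2}$, they satisfy (\cite{FackKosaki})
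\begin{equation}
\label{eq:snumbers}
\begin{gathered}
s_{\alpha+\beta}(S+T) \leq s_\alpha(S) + s_\beta(T), \qquad s_{\alpha+\beta}(ST) \leq s_\alpha(S) s_\beta(T), \\
s_\alpha(T) \leq \alpha^{-1/2} \norm{T}_2 .
\end{gathered}
\end{equation}

\begin{definition}
The \textbf{Fuglede--Kadison determinant} is given by $\log \Delta(T) = \int_0^1 \log s_\alpha(T) \, d\alpha$. The \textbf{Brown measure} $\mu_T$ is the probability measure with potential $\log \Delta(z - T)$.
\end{definition}

For a matrix, $\mu_T$ is the empirical eigenvalue distribution. We need the following facts from \cite{Brown}.

\begin{proposition}
\label{prop:brown}
$\Delta$ is multiplicative. The measure $\mu_T$ is supported on the spectrum of $T$, and $\int z^j \, d\mu_T = \tau(T^j)$ for $j \geq 0$. If $Z$ is a holomorphic $M$-valued function on a domain in $\C^d$, then $\log \Delta(Z)$ is plurisubharmonic or identically $-\infty$, and it is pluriharmonic where $Z$ is invertible.
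\end{proposition}

We fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and write $\RU$ for the tracial ultrapower of the hyperfinite $\mathrm{II}_1$ factor $\mathcal R$.

\subsection{Plurisubharmonic functions}

The next Proposition is standard (see \cite[Section 3.2]{HormanderConvexity}).

\begin{proposition}
\label{prop:psh}
Plurisubharmonic functions that agree almost everywhere are equal. Let $u_k$ be plurisubharmonic on a domain and locally uniformly bounded above. Unless $u_k \to -\infty$ locally uniformly, a subsequence converges in $\Lloc$ to a plurisubharmonic function $u$. Along this subsequence, $\limsup u_k \leq u$ everywhere, and $u_k \leq v + o(1)$ uniformly on compact sets for every continuous $v \geq u$.
\end{proposition}

We also use H\"ormander's estimate \cite[Theorem 4.4.2]{HormanderSCV} and the Ohsawa--Takegoshi extension theorem \cite{OT}.

\begin{theorem}
\label{thm:L2}
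Let $0 < r \leq 1$ and let $\varphi$ be plurisubharmonic in $(\zeta,z) \in r\D \times \C$. The following hold with an absolute constant $C$.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha$ is a $\dbar$-closed $(0,1)$-form with $\int |\alpha|^2 e^{-\varphi} < \infty$, then $\dbar f = \alpha$ has a solution with $\int |f|^2 e^{-\varphi} (1+|z|^2)^{-2} \leq C \int |\alpha|^2 e^{-\varphi}$. The same is true on $\C$.
\item If $\zeta_0 \in r\D$ and $g$ is entire, then there is a holomorphic $G$ on $r\D \times \C$ with $G(\zeta_0, \cdot) = g$ and $\int |G|^2 e^{-\varphi} \leq C \int_\C |g|^2 e^{-\varphi(\zeta_0,\cdot)}$.
\end{enumerate}
\end{theorem}

\subsection{Riemann surfaces and factorization}

We use three facts from \cite[Sections 25, 28, 30]{Forster}.

\begin{theorem}
\label{thm:open}
On a non-compact Riemann surface, $\dbar F = \alpha$ is solvable for every smooth $(0,1)$-form $\alpha$, there are holomorphic $1$-forms with arbitrary prescribed periods, and every holomorphic vector bundle is trivial.
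\end{theorem}

Let $\mathcal G_n$ be the group of smooth maps $\overline{\D} \to GL_n(\C)$ that are holomorphic in $\D$. The following is a smooth form of the Wiener--Masani factorization. It is obtained by applying \cite[Theorem 8.1.1]{PressleySegal} to $G^{-1/2}$.

\begin{theorem}
\label{thm:factor}
For every smooth map $G$ from $\T$ to the positive definite $n \times n$ matrices, there is $h \in \mathcal G_n$ with $h G h^* = 1$ on $\T$. It can be chosen to depend smoothly on $G$.
\end{theorem}

\section{Notation and Outline of the Construction}
\label{sec:notation}

For $X \in (M,\tau)$ and $K \subset \C$, we write
\begin{equation}
X_\zeta = X + \zeta X^*, \qquad K_\zeta = \{ w + \zeta \bar w : w \in K \} .
\end{equation}

\begin{definition}
A family $(\rho_\zeta)_{\zeta \in \D}$ of probability measures on $\C$ is \textbf{analytic} if the measures are supported in a common disc $\{|z| \leq B\}$ and the \textbf{potential} $u(\zeta,z) = U_{\rho_\zeta}(z)$ is plurisubharmonic on $\D \times \C$. An analytic family is \textbf{Hermitian} if there is a compact convex set $K$ with $\supp \rho_\zeta \subset K_\zeta$ for all $\zeta$.
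\end{definition}

By the Riesz representation theorem, a plurisubharmonic function $u$ on $\D \times \C$ is the potential of a Hermitian family as soon as every $u(\zeta,\cdot)$ is harmonic off $K_\zeta$ and equals $\log|z| + o(1)$ at infinity.

\begin{definition}
\label{def:joins}
Let $\mu, \nu$ be compactly supported probability measures on $\R$. Let $I$ and $J$ be the convex hulls of their supports, and let $R = I + iJ$. An analytic family \textbf{joins $\mu$ and $\nu$} if:
\begin{enumerate}
\item $\supp \rho_\zeta \subset R_\zeta$ for all $\zeta \in \D$;
\item as $\zeta \to 1$, $\rho_\zeta$ converges weakly to the image of $\mu$ under $x \mapsto 2x$;
\item as $\zeta \to -1$, $\rho_\zeta$ converges weakly to the image of $\nu$ under $y \mapsto 2iy$.
\end{enumerate}
\end{definition}

These conditions are satisfied by Brown measures:

\begin{lemma}
\label{lem:necessary}
If $X = p + iq \in (M,\tau)$, then $(\mu_{X_\zeta})_{\zeta \in \D}$ is an analytic family that joins $\mu_p$ and $\mu_q$.
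\end{lemma}
\begin{proof}
The family is analytic by Proposition \ref{prop:brown}. Each point of the spectrum of $X_\zeta$ has the form $\varphi(X) + \zeta \overline{\varphi(X)}$ for a state $\varphi$, and $\varphi(X) \in R$. This gives (1). A weak limit of $\mu_{X_\zeta}$ as $\zeta \to 1$ is supported on $R_1 \subset \R$ and has the moments of $X_1 = 2p$. This gives (2), and (3) is similar.
\end{proof}

We will also use two properties of the moments of an analytic family.

\begin{lemma}
\label{lem:moments}
For an analytic family, $u$ is pluriharmonic where $|z| > B$, and the moments $m_j(\zeta) = \int z^j \, d\rho_\zeta$ are holomorphic. Moreover,
\begin{equation}
\label{eq:second}
V(\zeta) := \int |z|^2 \, d\rho_\zeta = \frac{2}{\pi} \int_{|z| < B} u(\zeta,z) \, dA(z) + B^2 - 2B^2 \log B ,
\end{equation}
so $V$ is subharmonic.
\end{lemma}
\begin{proof}
For $|z| > B$, the function $u - \log|z|$ is plurisubharmonic and has average zero over rotations of $z$. Its Laplacian is a positive measure with average zero, so it vanishes. A harmonic plurisubharmonic function is pluriharmonic. Hence $2\partial_z u = \sum_{j \geq 0} m_j(\zeta) z^{-j-1}$ is holomorphic. Formula \eqref{eq:second} is a direct computation for a point mass, and follows in general by integration.
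\end{proof}

A \textbf{Weierstrass polynomial} of degree $n$ over a disc is a monic polynomial $W(\zeta, z)$ of degree $n$ in $z$ whose coefficients are holomorphic in $\zeta$ on that disc. Its potential is $\frac1n \log|W|$.

To prove the converse of Lemma \ref{lem:necessary}, we start from a family $(\rho_\zeta)$ and proceed as follows:
\begin{enumerate}
\item Approximate $u$ by potentials of Weierstrass polynomials with bounded roots.
\item Write each polynomial as $\det(z - Z(\zeta))$ for a random holomorphic matrix function $Z$.
\item Prove an estimate for $Z$ that does not depend on the degree.
\item Pass to the limit in $\RU$, and show that for a Hermitian family the limit has the form $X + \zeta X^*$.
\end{enumerate}

\section{Approximation by Weierstrass Polynomials}
\label{sec:approx}

In this section, we adapt the method of \cite{DuvalSibony} and \cite{Guedj} for approximating currents by divisors with control of the support. The freedom to choose $\sigma \neq \rho_0$ below will be needed only for Theorem \ref{thm:matrices}.

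\begin{proposition}
\label{prop:approx}
Let $(\rho_\zeta)$ be an analytic family supported in $\{|z| \leq B\}$, and let $\sigma$ be a probability measure on the same disc with $U_\sigma \leq U_{\rho_0}$. For every $r < 1$ there are Weierstrass polynomials $W_k$ over $r\D$, with all roots in $\{|z| \leq 4B\}$, whose potentials converge to $u$ in $\Lloc(r\D \times \C)$ and whose root distributions at $\zeta = 0$ converge weakly to $\sigma$.
\end{proposition}
\begin{proof}
We may assume that $B = 1$. On $\{|z| > 1\} \cup \{\infty\}$, the function $U_{\rho_0} - U_\sigma$ is harmonic and non-negative, and it vanishes at $\infty$. Hence it vanishes on this whole set.

Fix $r < r_1 < r_2 < 1$ and $0 < \epsilon < \min(1/2, 1 - r_2)$. Let $u^\epsilon$ and $U_\sigma^\epsilon$ be obtained by convolving in each variable with a smooth radial probability density supported in $\epsilon \D$. Set
\begin{equation}
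v = (1-\epsilon) u^\epsilon + \epsilon \log \max(|z|,4), \qquad v_0 = (1-\epsilon) U_\sigma^\epsilon + \epsilon \log\max(|z|,4).
\end{equation}
These converge in $\Lloc$ to $u$ and $U_\sigma$ as $\epsilon \to 0$, so it suffices to approximate $v$ and $v_0$. They are plurisubharmonic and Lipschitz on $r_2\D \times \C$ and on $\C$, respectively. Also $v_0 \leq v(0,\cdot)$, with equality for $|z| > 3/2$. By Lemma \ref{lem:moments}, the function
\[
\Gamma(\zeta,z) = z \exp\Big( -(1-\epsilon) \sum_{j \geq 1} \frac{m_j(\zeta)}{j z^j} \Big)
\]
is holomorphic for $|z| > 1$, and
\begin{equation}
\label{eq:gap}
v = \log|\Gamma| + \epsilon \log^+(4/|z|) \qquad \text{for } |z| > 3/2 .
\end{equation}

For a large integer $n$, we use the norm $\norm{f}_n^2 = \int |f|^2 e^{-2nv} (1+|z|^2)^{-2}$. A holomorphic function of finite norm contains no powers of $z$ above $z^n$. After shrinking the disc in $\zeta$, it satisfies
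\begin{equation}
\label{eq:pointwise}
|f| \leq C n^2 \norm{f}_n e^{nv} .
\end{equation}
For $|z| \leq 5$, this is the sub-mean value inequality on balls of radius $1/n$. For $|z| \geq 5$, it follows from the maximum principle for $f/\Gamma^n$. The same argument applies if $z$ is restricted to a disc or to the exterior of a disc, provided that this region is shrunk as well.

\emph{Step 1: a polynomial that dominates at infinity.} Let $\chi(z) \in [0,1]$ be smooth, equal to $0$ for $|z| \leq 2$ and to $1$ for $|z| \geq 3$. By \eqref{eq:gap}, the form $\dbar(\chi \Gamma^n)$ is bounded by $C(3/4)^{\epsilon n} e^{nv}$, and it is supported where $2 \leq |z| \leq 3$. Theorem \ref{thm:L2}(a) gives $f$ on $r_2\D \times \C$, with $\norm{f}_n$ exponentially small, such that $E = \chi\Gamma^n - f$ is holomorphic. Apply \eqref{eq:pointwise} to $f$ on $\{|z| > 3\}$. Apply it also to $E$ on $\{|z| < 3.6\}$, where $|\chi\Gamma^n| \leq (0.9)^{\epsilon n} e^{nv}$. We obtain $c > 0$ such that, for large $n$,
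\begin{equation}
\label{eq:E}
|E - \chi \Gamma^n| \leq e^{n(v - c)} \qquad \text{on } r_1\D \times \C .
\end{equation}
The same construction in one variable, after decreasing $c$ if necessary, gives a polynomial $E_0(z)$ with $|E_0 - \chi\Gamma(0,\cdot)^n| \leq e^{n(v_0 - c)}$ on $\C$.

\emph{Step 2: corrections on finitely many slices.} Let $\zeta_0 = 0, \zeta_1, \zeta_2, \ldots$ be distinct and dense in $r\D$, and put $v_j = v(\zeta_j,\cdot)$ for $j \geq 1$. Each $v_j$, $j \geq 0$, is the potential of a probability measure on $\{|z| \leq 4\}$. Choose monic polynomials $q_{j,n}$ of degree $n$, with roots in this disc, such that $\frac1n \log|q_{j,n}| \to v_j$ in $\Lloc$. By Proposition \ref{prop:psh} and the maximum principle, $|q_{j,n}| \leq e^{n v_j + o(n)}$ uniformly on $\C$.

Fix $\delta \in (0,c)$ and an integer $l$. Define
\[
g_0 = e^{-\delta n} q_{0,n} + E_0 - E(0,\cdot), \qquad g_j = e^{-\delta n} q_{j,n} \quad (1 \leq j \leq l).
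\]
Then $|g_j| \leq e^{n(v(\zeta_j,\cdot) - \delta) + o(n)}$ for $0 \leq j \leq l$. Extend each $g_j$ to $r_1\D \times \C$ by Theorem \ref{thm:L2}(b), with $\varphi = 2nv + 2\log(1+|z|^2)$. Combine the extensions using the Lagrange polynomials of $\zeta_0, \ldots, \zeta_l$. By \eqref{eq:pointwise}, the result $G$ satisfies
\[
G(\zeta_j,\cdot) = g_j, \qquad |G| \leq e^{n(v - \delta) + o(n)} \quad \text{on } r\D \times \C .
\]
By \eqref{eq:gap} and \eqref{eq:E}, $E + G = \Gamma^n(1 + o(1))$ uniformly for $|z| \geq 4$. Thus $E + G$ has degree $n$ in $z$, its leading coefficient is $1 + o(1)$, and its roots lie in $\{|z| < 4\}$. Let $W$ be $E+G$ divided by its leading coefficient.

\emph{Step 3: convergence.} We have $\frac1n \log|W| \leq v + o(1)$ and $\frac1n \log|W(0,\cdot)| \leq v_0 + o(1)$. For $|z| < 2$ and $0 \leq j \leq l$,
\[
(E+G)(\zeta_j, z) = e^{-\delta n} q_{j,n}(z) + O\big(e^{n(v_j(z) - c)}\big).
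\]
Since $\delta < c$, it follows that $\frac1n \log|W(\zeta_j,\cdot)| \to v_j - \delta$ in measure on $\{|z| < 2\}$.

Now let $\delta \to 0$ and $l \to \infty$, taking $n$ sufficiently large at each stage. Let $v^*$ be any subsequential $\Lloc$ limit of the resulting potentials. Then $v^* \leq v$, with equality for $|z| > 4$. By Proposition \ref{prop:psh}, $v^* \geq v$ on a dense subset of $r\D \times \{|z| < 2\}$. As $v^*$ is upper semicontinuous and $v$ is continuous, $v^* = v$ for $|z| < 2$. On $\{3/2 < |z| < 4\}$ the function $v$ is pluriharmonic, so $v^* = v$ there by the maximum principle. Hence the potentials converge to $v$. The same argument in one variable shows that their restrictions to $\zeta = 0$ converge to $v_0$.
\end{proof}

\section{Random Matrices with Prescribed Eigenvalues}
\label{sec:model}

In this section and the next, $W$ is a Weierstrass polynomial of degree $n$ over a disc containing $\overline\D$, with all roots bounded by $B$. Let $\Sigma'$ be the disjoint union of the normalizations of the components of $\{W = 0\}$, repeated according to multiplicity. The coordinate $\zeta$ makes $\Sigma'$ a branched cover of the disc with $n$ sheets. The coordinate $z$ defines a holomorphic function $\lambda$ on $\Sigma'$.

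We assume that no branch point lies over $\T$, and we shrink the disc so that all branch points lie over $\D$. The part $\Sigma$ of $\Sigma'$ over $\overline\D$ is a compact bordered surface. We write $\sum_{\xi \mapsto \zeta}$ for a sum over a fibre, and $dA$ also denotes the pullback to $\Sigma$ of area in the $\zeta$-plane.

\subsection{Frames}

The construction in this subsection is a version of the models by bundle shifts and by line bundles on real curves in \cite{AbrahamseDouglas}, \cite{Vinnikov}, and \cite{AglerMcCarthy}.

For $\zeta_0 \in \D$, the germs of holomorphic functions along the fibre over $\zeta_0$ form a free module of rank $n$ over the germs at $\zeta_0$. A point with a local coordinate $y$ such that $y^d = \zeta - \zeta_0$ contributes the basis elements $1, y, \ldots, y^{d-1}$. These modules define a holomorphic vector bundle on the disc.

\begin{definition}
A \textbf{frame} is a smooth map $v : \Sigma \to \C^n$, holomorphic in the interior, whose entries form a basis of each of these modules and whose values on each boundary fibre form a basis of $\C^n$. Given a smooth function $\psi : \partial\Sigma \to \R$, the frame is \textbf{$\psi$-orthonormal} if the values of $e^{\psi} v$ on each boundary fibre are orthonormal.
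\end{definition}

A frame $v^0$ exists by Theorem \ref{thm:open}, and the frames are exactly the maps $h(\zeta) v^0$ with $h \in \mathcal G_n$. Applying Theorem \ref{thm:factor} to $G(\zeta) = \sum_{\xi \mapsto \zeta} e^{2\psi(\xi)} v^0(\xi) v^0(\xi)^*$ gives a $\psi$-orthonormal frame $v_\psi$ that depends smoothly on $\psi$. An element of $\mathcal G_n$ that is unitary on $\T$ is constant. Hence $\psi$-orthonormal frames are unique up to a constant unitary.

For $\xi$ in an unbranched fibre, let $\Pi_\psi(\xi)$ be the rank one idempotent that fixes $v_\psi(\xi)$ and kills the values of $v_\psi$ at the other points of the fibre. The idempotents of a fibre sum to $1$ and have pairwise products zero. On $\partial\Sigma$ they are orthogonal projections.

\begin{lemma}
\label{lem:frames}
The function $Z_\psi(\zeta) = \sum_{\xi \mapsto \zeta} \lambda(\xi) \Pi_\psi(\xi)$ extends holomorphically to $\D$, with $\norm{Z_\psi} \leq B$ and $\det(z - Z_\psi(\zeta)) = W(\zeta,z)$. The matrix-valued form $\Pi_\psi \, d\zeta$ extends holomorphically to the interior of $\Sigma$.
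\end{lemma}
\begin{proof}
Since $\lambda v_\psi = Z_\psi(\zeta) v_\psi$, the matrix $Z_\psi$ represents multiplication by $\lambda$ in a basis of the modules, so it is holomorphic. Its eigenvalues are the roots of $W$. It is normal on $\T$, so the maximum principle gives $\norm{Z_\psi} \leq B$.

A change of basis conjugates $\Pi_\psi$ by an invertible holomorphic matrix. So we may check the last claim in the local basis described above. There, the non-zero entries of the idempotent are $y^{j-k}/d$ with $0 \leq j,k < d$. These poles are cancelled by the zero of order $d-1$ of $d\zeta$.
\end{proof}

\subsection{Averaging over the frames}

Fix a basis $\gamma_1, \ldots, \gamma_b$ of $H_1(\Sigma;\mathbb Z)$. We identify a smooth real function $F$ on $\partial\Sigma$ with its harmonic extension. Let $\tilde F$ be its multivalued harmonic conjugate, and set
\[
\per(F) = \Big( \frac{1}{2\pi} \int_{\gamma_j} d\tilde F \Big)_{j=1}^b \in \R^b .
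\]
If $\per(F) \in \mathbb Z^b$, then $e^{F + i\tilde F}$ is single-valued. By uniqueness of orthonormal frames, in this case
\begin{equation}
\label{eq:period}
v_{\psi + F} = e^{-F - i\tilde F} \, U v_\psi
\end{equation}
for a constant unitary $U$, and so $\Pi_{\psi+F} = U \Pi_\psi U^*$.

By Theorem \ref{thm:open}, there are holomorphic forms on $\Sigma'$ with periods $2\pi i \delta_{jk}$. The real parts $F_1, \ldots, F_b$ of their primitives are single-valued, and $\per(F_j)$ is the $j$-th basis vector.

\begin{definition}
The \textbf{random model} of $W$ is the pair $Z = Z_\psi$, $\Pi = \Pi_\psi$, where $\psi = \sum_j x_j F_j$ and $x$ is uniformly distributed on $[0,1]^b$. We regard $Z$ as a holomorphic function with values in
\[
(N,\tau) = \big( M_n(L^\infty([0,1]^b)), \, \E \tfrac1n \Tr \big).
\]
\end{definition}

For a smooth function $F : \partial\Sigma \to \C$, define a matrix function on $\T$ and its energy by
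\begin{equation}
\bF(\zeta) = \sum_{\xi \mapsto \zeta} F(\xi) \Pi_\psi(\xi) = \sum_{k \in \mathbb Z} \bF_k \zeta^k, \qquad \mathcal E_\psi(F) = \sum_{k \in \mathbb Z} |k| \norm{\bF_k}_{\HS}^2 .
\end{equation}
Here $\norm{\cdot}_{\HS}$ is the unnormalized Hilbert--Schmidt norm. The next identity is the reason for randomizing. It is an averaged form of the relation between the Szeg\H{o} and Bergman kernels, which is obtained with theta functions in \cite{Hejhal} and \cite{Fay}. We give a direct proof.

\begin{lemma}
\label{lem:energy}
For every smooth real $F$ on $\partial\Sigma$, extended harmonically,
\begin{equation}
\E \, \mathcal E_\psi(F) = \frac{1}{2\pi} \int_\Sigma |\nabla F|^2 \, dA .
\end{equation}
\end{lemma}
\begin{proof}
First fix $\psi$. On $\partial\Sigma$, let $e_t = e^{\psi + tF} v_{\psi + tF}$, and let $\bF$ be formed with $\Pi_{\psi+tF}$. A dot denotes $\partial_t$, and a prime denotes $\partial_\theta$, where $\zeta = e^{i\theta}$.

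Since $v_{\psi+tF} = h_t(\zeta) v^0$ with $h_t \in \mathcal G_n$, we have $\dot e_t = (\bF + \dot h_t h_t^{-1}) e_t$. The values of $e_t$ on each fibre remain an orthonormal basis. Hence $\bF + \dot h_t h_t^{-1} = iS$ for a Hermitian matrix function $S$ on $\T$. As $\dot h_t h_t^{-1}$ is holomorphic in $\D$, the Fourier coefficients of $S$ satisfy $iS_k = \bF_k$ for $k < 0$. Taking adjoints gives $S_k = i\bF_k$ for $k > 0$. Therefore
\begin{equation}
S' = -\sum_k |k| \, \bF_k \zeta^k .
\end{equation}
Consider
\[
I(t) = \frac{1}{2\pi i} \int_{\partial\Sigma} F \, e_t^* e_t' \, d\theta .
\]
From $\dot e_t = iSe_t$ we get $\partial_t(e_t^* e_t') = i e_t^* S' e_t$. Since $e_te_t^* = \Pi_{\psi+tF}$,
\begin{equation}
\label{eq:Idot}
\dot I(t) = \frac{1}{2\pi} \int_0^{2\pi} \Tr(\bF S') \, d\theta = -\mathcal E_{\psi + tF}(F) .
\end{equation}

Suppose that $\per(F)$ is rational, and choose $t_0 > 0$ with $\per(t_0F) \in \mathbb Z^b$. By \eqref{eq:period}, $e_{t_0} = e^{-it_0\tilde F} U e_0$. Hence
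\[
I(t_0) - I(0) = -\frac{t_0}{2\pi} \int_{\partial\Sigma} F \, d\tilde F = -\frac{t_0}{2\pi} \int_\Sigma |\nabla F|^2 \, dA .
\]
Comparing with \eqref{eq:Idot}, we find that for every $\psi$,
\begin{equation}
\label{eq:orbit}
\frac{1}{t_0} \int_0^{t_0} \mathcal E_{\psi+tF}(F) \, dt = \frac{1}{2\pi} \int_\Sigma |\nabla F|^2 \, dA .
\end{equation}
By \eqref{eq:period}, $\mathcal E_\psi(F)$ depends on $\psi$ only through $\per(\psi)$ modulo $\mathbb Z^b$. In the random model, $\per(\psi + tF)$ is uniform modulo $\mathbb Z^b$ for each $t$. Taking expectations in \eqref{eq:orbit} proves the Lemma when $\per(F)$ is rational.

In general, replace $F$ by $F + \sum_j y_j F_j$. Both sides of the claim are quadratic polynomials in $y \in \R^b$, and they agree on a dense set.
\end{proof}

This gives a bound for the idempotents in the interior, where they are not orthogonal:

\begin{proposition}
\label{prop:model}
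For every deterministic $f \in L^2(\Sigma, dA)$,
\begin{equation}
\E \norm{ \int_\Sigma f \, \Pi \, dA }_{\HS}^2 \leq \pi \int_\Sigma |f|^2 \, dA .
\end{equation}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:frames}, $\Pi \in L^2(\Sigma,dA)$. By Fatou's lemma, we may therefore assume that $f$ is smooth and compactly supported in the interior. Use Theorem \ref{thm:open} to find a smooth complex $F$ on $\Sigma$ with $\dbar F = f \, d\bar\zeta$. Since $\Pi \, d\zeta$ is holomorphic, Stokes' theorem gives
\begin{equation}
\label{eq:stokes}
\int_\Sigma f \, \Pi \, dA = \frac{1}{2i} \int_{\partial\Sigma} F \, \Pi \, d\zeta = \pi \, \bF_{-1} .
\end{equation}

The matrix functions attached to $\Re F$ and $\Im F$ are Hermitian, so $\mathcal E_\psi(F) = \mathcal E_\psi(\Re F) + \mathcal E_\psi(\Im F)$. Harmonic extensions minimize the Dirichlet integral. Thus Lemma \ref{lem:energy} gives
\begin{equation}
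\label{eq:plus}
\E \sum_k |k| \norm{\bF_k}_{\HS}^2 \leq \frac1\pi \int_\Sigma \big( |F_\zeta|^2 + |F_{\bar\zeta}|^2 \big) \, dA .
\end{equation}

Next, differentiating $\Pi^2 = \Pi$ shows that $\Pi'(\xi)$ is off-diagonal with respect to $\Pi(\xi)$. So $\Tr(\Pi(\tilde\xi) \Pi'(\xi)) = 0$ for all $\tilde\xi$ in the same boundary fibre as $\xi$, including $\tilde\xi = \xi$. It follows that
\begin{equation}
\label{eq:minus}
\begin{aligned}
\sum_k k \norm{\bF_k}_{\HS}^2 &= \frac{1}{2\pi i} \int_0^{2\pi} \Tr(\bF^* \bF') \, d\theta = \frac{1}{2\pi i} \int_{\partial\Sigma} \bar F \, dF \\
&= \frac1\pi \int_\Sigma \big( |F_\zeta|^2 - |F_{\bar\zeta}|^2 \big) \, dA .
\end{aligned}
\end{equation}
Subtracting \eqref{eq:minus} from \eqref{eq:plus} yields $\E \norm{\bF_{-1}}_{\HS}^2 \leq \frac1\pi \int_\Sigma |f|^2 \, dA$. Now apply \eqref{eq:stokes}.
\end{proof}

\section{Singular Values of Powers}
\label{sec:powers}

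We keep the random model $Z$ of the previous section. Fix $0 < r < 1$, $0 < t < B$, and $|z_0| \leq B$. \textbf{In this section, $C$ denotes constants that depend only on $r$, $t$, and $B$.}

For an operator $T$ and an integer $m \geq 1$, define
\begin{equation}
\begin{aligned}
L_m(T) &= \int_0^1 \log\max\big(t, s_\alpha(T^m)^{1/m}\big) \, d\alpha , \\
L_\infty(T) &= \int \log\max(t,|z|) \, d\mu_T(z) .
\end{aligned}
\end{equation}
Then $\log\Delta(T) \leq L_m(T)$, and $L_m$ passes to limits in an ultraproduct. For a matrix $T$, Yamamoto's theorem \cite{Yamamoto} says that the $m$-th roots of the singular values of $T^m$ converge to the moduli of the eigenvalues. Hence $L_m(T) \to L_\infty(T)$ for $T \in N$. We will bound the rate of this convergence for $T = Z(\zeta) - z_0$.

Put $\eta_0 = (1-r)/2$ and $r_1 = r + \eta_0$. Let $\Lambda$ be the measure on $\D$ with density $\frac1n \sum_{\xi \mapsto \zeta} |\lambda_\zeta(\xi)|^2$, where $\lambda_\zeta = d\lambda/d\zeta$. If $\chi \geq 0$ is a smooth cutoff in $\D$ that equals $1$ on $r_1\D$, integration by parts gives
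\[
\Lambda(r_1\D) \leq \frac1n \int_\Sigma \chi \, |\lambda_\zeta|^2 \, dA = \frac1n \int_\Sigma |\lambda|^2 \, \chi_{\zeta\bar\zeta} \, dA \leq C .
\]
For $\zeta_0 \in r\D$ and $0 < \eta \leq \eta_0$, define $H_\eta(\zeta_0) \geq 1$ by
\[
H_\eta(\zeta_0)^2 = 1 + \int_{r_1\D} \frac{d\Lambda(\zeta)}{\max(|\zeta - \zeta_0|, \eta)^2} .
\]
By Fubini's theorem,
\begin{equation}
\label{eq:H}
\int_{r\D} H_\eta^2 \, dA \leq C \log(2/\eta) .
\end{equation}

For a function $\phi$ on $\C$, write $\phi(Z)(\zeta) = \sum_{\xi \mapsto \zeta} \phi(\lambda(\xi)) \Pi(\xi)$. Let $A_\eta$ denote the average over the disc $|\zeta - \zeta_0| < \eta$. We first bound the averages of $\phi(Z)$ for functions $\phi$ that need not be holomorphic.

\begin{lemma}
\label{lem:average}
Let $\phi$ be smooth, with $|\phi| \leq 1$ and $|\phi_{\bar z}| \leq \ell$. Let $G : \D \to N$ be bounded and holomorphic. Then
\begin{equation}
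\begin{aligned}
\norm{A_\eta[\phi(Z)]}_2 &\leq C(1+\ell) H_\eta(\zeta_0), \\
\norm{A_\eta[(\zeta - \zeta_0) \, G \, \phi(Z)]}_2 &\leq C \ell \eta \norm{G}_\infty H_\eta(\zeta_0) .
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
The Taylor coefficients of $G$ have norm at most $\norm{G}_\infty$. Apply Proposition \ref{prop:model} to $f\zeta^j$ and sum over $j$. For $f$ supported over $r_1\D$, this gives
\begin{equation}
\label{eq:withG}
\norm{\int_\Sigma f \, G \, \Pi \, dA}_2^2 \leq C \norm{G}_\infty^2 \, \frac1n \int_\Sigma |f|^2 \, dA .
\end{equation}
In particular, $\norm{A_{\eta_0}[\phi(Z)]}_2 \leq C$.

Let $\kappa$ be a Lipschitz function supported in $r_1\D$. Stokes' theorem for the form $\kappa \, \phi(\lambda) \, G \, \Pi \, d\zeta$ gives
\[
\int_\D \kappa_{\bar\zeta} \, G \, \phi(Z) \, dA = -\int_\Sigma \kappa \, \phi_{\bar z}(\lambda) \, \overline{\lambda_\zeta} \, G \, \Pi \, dA .
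\]
By \eqref{eq:withG}, the $2$-norm of this is at most $C \ell \norm{G}_\infty (\int |\kappa|^2 \, d\Lambda)^{1/2}$.

Write $y = \zeta - \zeta_0$. For the first bound, take $G = 1$ and
\[
\kappa = \frac{\bar y}{\pi \max(|y|,\eta)^2} - \frac{\bar y}{\pi \max(|y|,\eta_0)^2} .
\]
Integration against $\kappa_{\bar\zeta}$ is then $A_\eta - A_{\eta_0}$, and $|\kappa| \leq 1/\max(|y|,\eta)$. For the second bound, take $\kappa = \min(|y|^2 - \eta^2, 0)/(\pi\eta^2)$. Then $\kappa_{\bar\zeta} = y/(\pi\eta^2)$ on $\{|y| < \eta\}$, and $|\kappa| \leq \eta/\max(|y|,\eta)$.
\end{proof}

The next Lemma is a converse to the inequality $L_{2m} \leq L_m$, up to a summable error.

\begin{lemma}
\label{lem:doubling}
Let $T(\zeta) = Z(\zeta) - z_0$. For all $m \geq 1$,
\begin{equation}
\int_{r\D} \big( L_m(T(\zeta)) - L_{2m}(T(\zeta)) \big) \, dA \leq C \, \frac{\log(2m)}{m} .
\end{equation}
\end{lemma}
\begin{proof}
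Set $\eta = \eta_0 (t/2B)^{2m}$. Fix $\zeta_0 \in r\D$ and $d \in [t, 2B]$. Define
\[
g(z) = \Big( \frac{z - z_0}{d} \Big)^m, \qquad \phi = \frac{g}{1 + |g|^2}, \qquad Y(\zeta) = d^{-m} T(\zeta)^m .
\]
Both $\phi$ and $\bar\phi$ satisfy the hypotheses of Lemma \ref{lem:average} with $\ell = m/t$, because their $\bar z$-derivatives are bounded by $|g'|/(1+|g|^2) \leq m/d$. The scalar identity $g = \phi + g^2 \bar\phi$ gives
\begin{equation}
\label{eq:identity}
Y = \phi(Z) + Y^2 \, \bar\phi(Z)
\end{equation}
away from the branch values.

Write $Y(\zeta)^2 = Y(\zeta_0)^2 + (\zeta - \zeta_0) G(\zeta)$. By the maximum principle, $\norm{G}_\infty \leq C(2B/t)^{2m}$, so $\eta \norm{G}_\infty \leq C$. Apply $A_\eta$ to \eqref{eq:identity}. Since $Y$ is holomorphic, we obtain
\begin{equation}
\label{eq:SS}
Y(\zeta_0) = S_1 + Y(\zeta_0)^2 S_2 ,
\end{equation}
where
\[
S_1 = A_\eta[\phi(Z)] + A_\eta[(\zeta - \zeta_0) \, G \, \bar\phi(Z)], \qquad S_2 = A_\eta[\bar\phi(Z)] .
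\]
By Lemma \ref{lem:average}, $\norm{S_1}_2 + \norm{S_2}_2 \leq C m H_\eta(\zeta_0)$, uniformly in $d$.

Let $a_m(\alpha) = \max(t, s_\alpha(T(\zeta_0)^m)^{1/m})$. This lies in $[t,2B]$ and equals $t$ for $\alpha \geq 1$. Given $\alpha > 0$, choose $d = a_{2m}(\alpha)$, so that $s_\alpha(Y(\zeta_0)^2) \leq 1$. Then \eqref{eq:snumbers} and \eqref{eq:SS} give
\[
s_{\alpha + 2/m}(Y(\zeta_0)) \leq s_{1/m}(S_1) + s_{1/m}(S_2) \leq C m^{3/2} H_\eta(\zeta_0) .
\]
Taking $C \geq 1$, we conclude that
\[
a_m(\alpha + 2/m) \leq \big( C m^{3/2} H_\eta(\zeta_0) \big)^{1/m} a_{2m}(\alpha) .
\]
Take logarithms and integrate over $\alpha \in (0,1)$. This gives
\[
L_m(T(\zeta_0)) \leq L_{2m}(T(\zeta_0)) + \frac1m \log\big( C m^{3/2} H_\eta(\zeta_0) \big) + \frac2m \log\frac{2B}{t} .
\]
By \eqref{eq:H}, $\int_{r\D} H_\eta^2 \, dA \leq Cm$. Integrating over $\zeta_0$ and using the concavity of the logarithm completes the proof.
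\end{proof}

\begin{proposition}
\label{prop:powers}
For all $m \geq 1$,
\begin{equation}
\int_{r\D} L_m(Z(\zeta) - z_0) \, dA \leq \int_{r\D} L_\infty(Z(\zeta) - z_0) \, dA + C \, \frac{\log(2m)}{m} .
\end{equation}
The constant does not depend on $W$ or on its degree.
\end{proposition}
\begin{proof}
Sum Lemma \ref{lem:doubling} over $m, 2m, 4m, \ldots$, and use Yamamoto's theorem and bounded convergence.
\end{proof}

\section{The Brown measures of $X$}
\label{sec:main}

Propositions \ref{prop:approx} and \ref{prop:powers} together give the converse to Brown's subharmonicity theorem:

\begin{theorem}
\label{thm:converse}
Let $(\rho_\zeta)_{\zeta \in \D}$ be an analytic family supported in $\{|z| \leq B\}$. There is a holomorphic function $Z(\zeta) = \sum_{j \geq 0} Z_j \zeta^j$ from $\D$ to $\RU$, with $\norm{Z(\zeta)} \leq 4B$, such that
\begin{equation}
\mu_{Z(\zeta)} = \rho_\zeta \qquad \text{for every } \zeta \in \D .
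\end{equation}
With $V(\zeta) = \int |z|^2 \, d\rho_\zeta$, it also satisfies
\begin{equation}
\label{eq:H2}
\sum_{j \geq 0} \norm{Z_j}_2^2 \leq V^* := \lim_{r \to 1} \frac{1}{2\pi} \int_0^{2\pi} V(re^{i\theta}) \, d\theta .
\end{equation}
\end{theorem}
\begin{proof}
Let $\sigma$ be any measure as in Proposition \ref{prop:approx}, for example $\rho_0$. For a given $r$, consider the polynomials of that Proposition. By \eqref{eq:second}, the second absolute moments of their root distributions converge to $V$ in $\Lloc(r\D)$. Along a subsequence, the averages of these moments therefore converge on almost every circle $|\zeta| = r' < r$. The limits are at most $V^*$, since $V$ is subharmonic. Only countably many of these circles contain a branch value of one of the polynomials.

Rescale suitable circles to $\T$, let their radii tend to $1$, and take a diagonal sequence. We obtain polynomials $W_k$ as in Section \ref{sec:model}, with roots bounded by $4B$. Their potentials $u_k$ and root distributions $\rho^k_\zeta$ satisfy
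\begin{equation}
\label{eq:sequence}
\begin{gathered}
u_k \to u \ \text{ in } \Lloc(\D \times \C), \qquad \rho^k_0 \to \sigma , \\
\limsup_{k \to \infty} \frac{1}{2\pi} \int_0^{2\pi} \!\! \int |z|^2 \, d\rho^k_{e^{i\theta}} \, d\theta \leq V^* .
\end{gathered}
\end{equation}
After passing to a subsequence, $u_k \to u$ almost everywhere, and $\rho^k_\zeta \to \rho_\zeta$ weakly for almost every $\zeta$.

Let $Z^k$ be the random model of $W_k$. Its algebra embeds in $\mathcal R$ with the trace preserved. Define $Z(\zeta) = (Z^k(\zeta))_{\mathcal U} \in \RU$. This function is holomorphic and bounded by $4B$. Since $Z^k$ is normal on $\T$, Parseval's identity and \eqref{eq:sequence} give \eqref{eq:H2}.

It remains to show that $\tilde u(\zeta,z) = \log\Delta(z - Z(\zeta))$ equals $u$. For $\epsilon > 0$,
\[
\tfrac12 \tau \log(|z - Z(\zeta)|^2 + \epsilon) = \lim_{\mathcal U} \tfrac12 \tau\log(|z - Z^k(\zeta)|^2 + \epsilon) \geq \lim_{\mathcal U} u_k(\zeta,z) .
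\]
Hence $\tilde u \geq u$ almost everywhere.

For the reverse inequality, fix $z_0 \in \C$, $r < 1$, and a small $t > 0$. Apply Proposition \ref{prop:powers} to $Z^k$, with the bound $\max(4B,|z_0|)$ for the roots. For fixed $m$, the functions $L_m(Z^k(\zeta) - z_0)$ are uniformly Lipschitz on $r\D$. So they converge along $\mathcal U$ to $L_m(Z(\zeta) - z_0)$, uniformly on $r\D$. Since $\log\Delta \leq L_m$, we get
\[
\int_{r\D} \tilde u(\zeta,z_0) \, dA \leq \int_{r\D} \int \log\max(t, |z - z_0|) \, d\rho_\zeta(z) \, dA + C \, \frac{\log(2m)}{m} .
\]
Let $m \to \infty$ and then $t \to 0$. This gives $\int_{r\D} \tilde u(\zeta,z_0) \, dA \leq \int_{r\D} u(\zeta,z_0) \, dA$ for all $z_0$ and $r$. Therefore $\tilde u = u$ almost everywhere. Both functions are plurisubharmonic, so they agree everywhere.
\end{proof}

For a Hermitian family, the bound \eqref{eq:H2} forces $Z$ to be linear:

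\begin{proposition}
\label{prop:hermitian}
For every Hermitian family $(\rho_\zeta)$ there is $X \in \RU$ such that $\mu_{X_\zeta} = \rho_\zeta$ for all $\zeta \in \D$. In fact, $Z(\zeta) = X_\zeta$ in Theorem \ref{thm:converse}, with $X = Z(0)$.
\end{proposition}
\begin{proof}
If $z = w + \zeta\bar w$ with $w \in K$, then $z - \zeta\bar z = (1 - |\zeta|^2) w$. Multiplying by $\bar z$ shows that $|z|^2 = \Re(\bar\zeta z^2) + O(1 - |\zeta|)$ on $K_\zeta$. By Proposition \ref{prop:brown},
\[
V(\zeta) = \Re\big( \bar\zeta \, \tau(Z(\zeta)^2) \big) + O(1 - |\zeta|) .
\]
Averaging over circles gives $V^* = 2\Re\tau(Z_0Z_1)$. Thus \eqref{eq:H2} becomes
\[
\norm{Z_1 - Z_0^*}_2^2 + \sum_{j \geq 2} \norm{Z_j}_2^2 \leq 0 . \qedhere
\]
\end{proof}

We can now answer the question from the Introduction:

\begin{theorem}
\label{thm:horn}
Let $\mu$ and $\nu$ be compactly supported probability measures on $\R$, and let $\rho$ be a probability measure on $\C$. The following are equivalent:
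\begin{enumerate}
\item There are Hermitian $p,q$ in some $(M,\tau)$ with $\mu_p = \mu$, $\mu_q = \nu$, and $\mu_{p+iq} = \rho$.
\item There are such $p,q$ in $\RU$.
\item There is an analytic family that joins $\mu$ and $\nu$ and has $\rho_0 = \rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (2) implies (1), and (1) implies (3) by Lemma \ref{lem:necessary}. Assume (3). The family is Hermitian, so Proposition \ref{prop:hermitian} gives $X = p+iq \in \RU$ with $\mu_{X_\zeta} = \rho_\zeta$. In particular, $\mu_X = \rho$. By Lemma \ref{lem:necessary}, the family also joins $\mu_p$ and $\mu_q$. Comparing the limits at $\zeta = \pm 1$ gives $\mu_p = \mu$ and $\mu_q = \nu$.
\end{proof}

The same families describe the problem for large matrices:

\begin{theorem}
\label{thm:matrices}
Let $\mu,\nu$ on $\R$ and $\rho$ on $\C$ be compactly supported probability measures. The following are equivalent:
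\begin{enumerate}
\item There is a sequence of pairs of Hermitian matrices $P_k, Q_k$, with uniformly bounded norms, such that $\mu_{P_k} \to \mu$, $\mu_{Q_k} \to \nu$, and $\mu_{P_k + iQ_k} \to \rho$ weakly.
\item There is an analytic family that joins $\mu$ and $\nu$ and has $U_\rho \leq U_{\rho_0}$ on $\C$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1), and let $X^k = P_k + iQ_k$. Let $K$ be the closed disc about $0$ of radius $\sup_k \norm{X^k}$. Along a subsequence, $u_k = \log\Delta(z - X^k_\zeta)$ converges in $\Lloc$ to a plurisubharmonic function $u$. On the open set $\{z \notin K_\zeta\}$ the $u_k$ are pluriharmonic, so the convergence there is locally uniform. Also $u_k = \log|z| + O(1/|z|)$ uniformly. Hence $u$ is the potential of a Hermitian family, which equals $(\mu_{X_\zeta})$ for some $X = p+iq$ by Proposition \ref{prop:hermitian}.

Expanding at $z = \infty$ shows that $\tau((X^k_\zeta)^j) \to \tau((X_\zeta)^j)$ on $\D$. These are polynomials in $\zeta$ of degree at most $j$, so they also converge at $\zeta = \pm 1$. Thus $\mu_p = \mu$ and $\mu_q = \nu$, and the family joins $\mu$ and $\nu$. Finally, $u_k(0,\cdot) \to U_\rho$ in $\Lloc(\C)$. Proposition \ref{prop:psh} gives $U_\rho \leq u(0,\cdot)$ almost everywhere, and hence everywhere by subharmonicity.

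Assume (2). Carry out the proof of Theorem \ref{thm:converse} with $\sigma = \rho$, enlarging $B$ if needed. The random matrices $Z^k(0)$ are uniformly bounded. Their eigenvalue distributions are deterministic and converge to $\rho$. By Proposition \ref{prop:hermitian} and the proof of Theorem \ref{thm:horn}, the real and imaginary parts of $Z(0)$ have laws $\mu$ and $\nu$. So the expected spectral distributions of $\Re Z^k(0)$ and $\Im Z^k(0)$ converge to $\mu$ and $\nu$ along a subsequence. By the law of large numbers, direct sums of sufficiently many independent samples of $Z^k(0)$ provide the required matrices.
\end{proof}

Next, we state Proposition \ref{prop:hermitian} in homogeneous coordinates. If $P$ is a real form of degree $n$ in three variables, hyperbolic with respect to $(1,0,0)$ and with $P(1,0,0) = 1$, the Helton--Vinnikov theorem represents $|P|^{1/n}$ as $\Delta(z - xp - yq)$ with Hermitian $n \times n$ matrices. The following is the corresponding statement for all tracial von Neumann algebras.

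\begin{theorem}
\label{thm:lax}
A function $D : \C^3 \to [0,\infty)$ has the form $D(z,x,y) = \Delta(z - xp - yq)$, with Hermitian $p,q$ in some $(M,\tau)$, if and only if:
\begin{enumerate}
\item $\log D$ is plurisubharmonic;
\item $D(1,0,0) = 1$, and $D(c\mathbf w) = |c| D(\mathbf w)$ and $D(\overline{\mathbf w}) = D(\mathbf w)$ for all $c \in \C$, $\mathbf w \in \C^3$;
\item for some $B > 0$, $\log D$ is pluriharmonic on the tube
\[
\Im z > B \big( (\Im x)^2 + (\Im y)^2 \big)^{1/2} .
\]
\end{enumerate}
In that case one can take $M = \RU$.
\end{theorem}
\begin{proof}
The conditions are necessary by Proposition \ref{prop:brown}. For (3), note that when $B$ is large, $z - xp - yq$ has positive invertible imaginary part on the tube and is therefore invertible.

Conversely, set $x = 1+\zeta$, $y = i(1-\zeta)$, and $u(\zeta,z) = \log D(z,x,y)$. Let $K = \{|w| \leq B\}$, so that $K_\zeta = \{ax + by : a,b \in \R, \ a^2 + b^2 \leq B^2\}$. A point $z \notin K_\zeta$ is separated from $K_\zeta$ by a line. This says that $e^{i\theta}(z,x,y)$ lies in the tube for some $\theta$. Hence $u(\zeta,\cdot)$ is harmonic off $K_\zeta$. Since $D$ is continuous at $(i,0,0)$, we also have $u = \log|z| + o(1)$ at infinity.

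So $u$ is the potential of a Hermitian family, and Proposition \ref{prop:hermitian} gives $X = p + iq$. As $X_\zeta = xp + yq$, homogeneity shows that $D = \Delta(z - xp - yq)$ whenever $\Im(y/x) > 0$. Conjugation gives the same when $\Im(y/x) < 0$. The two functions agree almost everywhere, so they are equal by Proposition \ref{prop:psh}.
\end{proof}

We close with three Corollaries. The first returns to the case of $2$ atoms, where the two criteria above coincide. The matrices in it need to have $2$ atoms only in the limit.

\begin{corollary}
If $\mu$ and $\nu$ each consist of $2$ atoms, then the limits $\rho$ in Theorem \ref{thm:matrices} are exactly the Brown measures in Theorem \ref{thm:horn}. In particular, they are supported on the intersection $H \cap R$ of the hyperbola and the rectangle of \cite{Zhou}.
\end{corollary}
\begin{proof}
Suppose that $U_\rho \leq U_{\rho_0}$ for a family joining $\mu$ and $\nu$. By Theorem \ref{thm:horn} and \cite[Corollary 4.5]{Zhou}, $\rho_0$ is supported on $H \cap R$. This set has area zero and connected complement. On the complement, $U_{\rho_0} - U_\rho$ is non-negative and superharmonic, and it vanishes at $\infty$. So it vanishes there, and $\rho = \rho_0$. The reverse inclusion is immediate.
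\end{proof}

Operations on plurisubharmonic functions can now be used to construct operators. Taking a supremum gives an extremal Brown measure:

\begin{corollary}
Let $X \in (M,\tau)$. Consider all operators $Y$ in tracial von Neumann algebras such that $\Re(e^{i\theta}Y)$ and $\Re(e^{i\theta}X)$ have the same law for every $\theta$. One of them, $Y^{\max}$, satisfies $\Delta(z - Y) \leq \Delta(z - Y^{\max})$ for all such $Y$ and all $z \in \C$.
\end{corollary}
\begin{proof}
Since $Y_\zeta = 2e^{-i\theta}\Re(e^{i\theta}Y)$ for $\zeta = e^{-2i\theta}$, the condition says that the polynomials $\tau((Y_\zeta)^j)$ and $\tau((X_\zeta)^j)$ coincide for all $j$. The numerical range of each $Y$ lies in $K = \{|w| \leq \norm{X}\}$. Hence the potentials $\log\Delta(z - Y_\zeta)$ are harmonic off $K_\zeta$ and agree near $z = \infty$, so they agree off $K_\zeta$. The upper semicontinuous regularization of their supremum is plurisubharmonic and takes the same values off $K_\zeta$. Apply Proposition \ref{prop:hermitian} to it.
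\end{proof}

Taking an infimum gives explicit solutions. For example, if $F$ is a scalar polynomial with $F(0) = 0$, then the laws of $\Re F$ and $\Im F$ on $\T$ are the laws of the Hermitian parts of an operator with Brown measure $\delta_0$. More generally:

\begin{corollary}
Let $F(y) = \sum_{j=0}^d F_j y^j$ with $F_j \in (M,\tau)$, and regard $F$ as an element $X'$ of $L^\infty(\T) \mathbin{\overline\otimes} M$. There is $X \in \RU$ with $\mu_X = \mu_{F_0}$ whose real and imaginary parts have the same laws as those of $X'$.
\end{corollary}
\begin{proof}
We use the potential suggested by the theory of Toeplitz matrices \cite{SchmidtSpitzer}. Let $F^\sharp(y) = \sum_j F_j^* y^{-j}$, and define
\[
\Psi(\zeta,z,s) = \frac{1}{2\pi} \int_0^{2\pi} \log\Delta\big( z - F(e^{s+i\theta}) - \zeta F^\sharp(e^{s+i\theta}) \big) \, d\theta .
\]
This function is plurisubharmonic on $\D \times \C \times \C$ and independent of $\Im s$. For such functions, Kiselman's minimum principle \cite{Kiselman} says that $u = \inf_s \Psi$ is plurisubharmonic or identically $-\infty$. Circle averages of a subharmonic function decrease to its value at the centre, so $u(0,z) = \log\Delta(z - F_0)$.

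Let $K = \{|w| \leq \norm{X'}\}$ and $z \notin K_\zeta$. For $y$ near $\T$, the spectrum of $z - F(y) - \zeta F^\sharp(y)$ lies in a fixed half-plane that omits $0$. So the logarithm of its determinant is the real part of a single-valued holomorphic function of $y$. Hence the convex function $\Re s \mapsto \Psi$ is constant near $0$ and attains its minimum there. Thus $u = \log\Delta(z - X'_\zeta)$ off $K_\zeta$, and $u$ is the potential of a Hermitian family.

The operator $X$ from Proposition \ref{prop:hermitian} has $\mu_X = \mu_{F_0}$ and $\tau((X_\zeta)^j) = \tau((X'_\zeta)^j)$ for all $j$. Evaluating at $\zeta = \pm 1$ gives the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AbrahamseDouglas} M. B. Abrahamse and R. G. Douglas, \emph{A class of subnormal operators related to multiply-connected domains}, Adv. Math. 19 (1976).

\bibitem{AglerMcCarthy} J. Agler and J. E. McCarthy, \emph{Distinguished varieties}, Acta Math. 194 (2005).

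\bibitem{BCDLT} H. Bercovici, B. Collins, K. Dykema, W. S. Li, and D. Timotin, \emph{Intersections of Schubert varieties and eigenvalue inequalities in an arbitrary finite factor}, J. Funct. Anal. 258 (2010).

\bibitem{Brown} L. G. Brown, \emph{Lidskii's theorem in the type II case}, in Geometric Methods in Operator Algebras (Kyoto, 1983), Longman, 1986.

\bibitem{DuvalSibony} J. Duval and N. Sibony, \emph{Polynomial convexity, rational convexity, and currents}, Duke Math. J. 79 (1995).

\bibitem{FackKosaki} T. Fack and H. Kosaki, \emph{Generalized $s$-numbers of $\tau$-measurable operators}, Pacific J. Math. 123 (1986).

\bibitem{Fay} J. D. Fay, \emph{Theta Functions on Riemann Surfaces}, Lecture Notes in Math. 352, Springer, 1973.

\bibitem{Forster} O. Forster, \emph{Lectures on Riemann Surfaces}, Springer, 1981.

\bibitem{Guedj} V. Guedj, \emph{Approximation of currents on complex manifolds}, Math. Ann. 313 (1999).

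\bibitem{HallHo} B. C. Hall and C.-W. Ho, \emph{The Brown measure of the sum of a self-adjoint element and an imaginary multiple of a semicircular element}, arXiv:2006.07168.

\bibitem{Heinavaara} O. Hein\"avaara, \emph{Tracial joint spectral measures}, arXiv:2310.03227.

\bibitem{Hejhal} D. A. Hejhal, \emph{Theta Functions, Kernel Functions, and Abelian Integrals}, Mem. Amer. Math. Soc. 129, 1972.

\bibitem{HeltonVinnikov} J. W. Helton and V. Vinnikov, \emph{Linear matrix inequality representation of sets}, Comm. Pure Appl. Math. 60 (2007).

\bibitem{HormanderSCV} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.

\bibitem{HormanderConvexity} L. H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{Kiselman} C. O. Kiselman, \emph{The partial Legendre transformation for plurisubharmonic functions}, Invent. Math. 49 (1978).

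\bibitem{Klyachko} A. A. Klyachko, \emph{Stable bundles, representation theory and Hermitian operators}, Selecta Math. 4 (1998).

\bibitem{KnutsonTao} A. Knutson and T. Tao, \emph{The honeycomb model of $GL_n(\C)$ tensor products I}, J. Amer. Math. Soc. 12 (1999).

\bibitem{LNSZ} F. Lehner, A. Nica, K. Szpojankowski, and P. Zhong, \emph{On the Brown measure of $x+iy$, with $x,y$ selfadjoint and $y$ free Poisson}, arXiv:2512.23528.

\bibitem{LPR} A. S. Lewis, P. A. Parrilo, and M. V. Ramana, \emph{The Lax conjecture is true}, Proc. Amer. Math. Soc. 133 (2005).

\bibitem{Long} Z. Long, \emph{Sharp noncommutative Hilbert and Riesz inequalities: classification and spectral corrections}, arXiv:2610.10158.

\bibitem{OT} T. Ohsawa and K. Takegoshi, \emph{On the extension of $L^2$ holomorphic functions}, Math. Z. 195 (1987).

\bibitem{PRT} L. Paunescu, F. Radulescu, and A. Thom, \emph{The Bessis--Moussa--Villani conjecture in finite von Neumann algebras}, arXiv:2611.23122.

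\bibitem{PressleySegal} A. Pressley and G. Segal, \emph{Loop Groups}, Oxford University Press, 1986.

\bibitem{SchmidtSpitzer} P. Schmidt and F. Spitzer, \emph{The Toeplitz matrices of an arbitrary Laurent polynomial}, Math. Scand. 8 (1960).

\bibitem{Slodkowski} Z. S{\l}odkowski, \emph{Analytic set-valued functions and spectra}, Math. Ann. 256 (1981).

\bibitem{Sniady} P. \'Sniady, \emph{Random regularization of Brown spectral measure}, J. Funct. Anal. 193 (2002).

\bibitem{Speyer} D. E. Speyer, \emph{Horn's problem, Vinnikov curves, and the hive cone}, Duke Math. J. 127 (2005).

\bibitem{Vinnikov} V. Vinnikov, \emph{Self-adjoint determinantal representations of real plane curves}, Math. Ann. 296 (1993).

\bibitem{Wielandt} H. Wielandt, \emph{On eigenvalues of sums of normal matrices}, Pacific J. Math. 5 (1955).

\bibitem{Yamamoto} T. Yamamoto, \emph{On the extreme values of the roots of matrices}, J. Math. Soc. Japan 19 (1967).

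\bibitem{Zhou} M. S. Zhou, \emph{The Brown measure of non-Hermitian sums of projections}, arXiv:2411.13804.

\end{thebibliography}

\end{document}
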